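# Exact Variance Certificates for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector sees the features $z_i$ of $N$ examples, keeps $n$ of them at random, and averages their labels $y_i$. Which error profiles can it achieve? We show that the loss of ridge regression is achievable with equality. For arbitrary inclusion probabilities $\pi_i$ with $\sum_i\pi_i(1-\pi_i)\ge5$, and features in a ball of absolute radius, there is a random subset of exactly $n$ examples such that

$$\mathbb E\Big(\sum_i (S_i-\pi_i)y_i\Big)^2=\min_{\alpha,\theta}\Big\{\sum_i b_i\big(y_i-\alpha-\langle\theta,z_i\rangle\big)^2+\|\theta\|^2\Big\}$$

for all labels. The weights $b_i$ are forced by the marginals.

Without the size constraint we obtain a sharp criterion. A positive definite matrix with diagonal $\pi_i(1-\pi_i)$ is the covariance of a binary vector with mean $\pi$ whenever its inverse remains positive semidefinite after its diagonal entries are replaced by one. The constant one is optimal. The proof is a minimum principle on the cube.

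As applications, we extend the exact minimax formula for pair selection to large budgets and locate the threshold at which it fails. We also find the exact tradeoff between feature balance and worst-case risk for features of equal leverage, and construct stationary binary processes with prescribed spectra.

## 1 Introduction

Data selection studies how well a fixed learning rule can perform on a small, well-chosen part of a dataset. Hanneke et al. (2025a,b) asked for sharp guarantees when the rule is the empirical mean. Dewasurendra (2026) settled budget two by means of an identity. That paper constructs a random pair, independently of the geometry of the data, whose second-moment matrix equals a prescribed matrix.

For pairs, the joint inclusion probabilities are themselves the law of the sample. For larger subsets they must lie in the correlation polytope, for which membership is NP-complete (Pitowsky, 1991). Linear algebra often identifies the best conceivable second-moment matrix. The difficulty is deciding whether any random subset has it. Balanced sampling and discrepancy theory provide approximations and upper bounds, whereas a sharp selection theorem needs equality.

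We prove equality for a large class of matrices. Identify a subset with its indicator $S\in\{0,1\}^N$, and write

$$\pi=\mathbb ES,\qquad v_i=\pi_i(1-\pi_i),\qquad V(\pi)=\sum_i v_i .$$

**Theorem 1 (Exact selection identity).** *There is an absolute constant $\delta\in(0,1/16]$ with the following property. Let $\pi\in(0,1)^N$ have integer sum $n$ and satisfy $V(\pi)\ge5$. Let $z_1,\dots,z_N$ be Euclidean vectors with $\|z_i\|^2\le\delta$. Then there are weights $b_i>0$ and a random subset $S$ of exactly $n$ examples, with $\mathbb ES=\pi$, such that for every $y\in\mathbb R^N$,*

$$\mathbb E\Big(\sum_i (S_i-\pi_i)y_i\Big)^2=\min_{\alpha,\theta}\Big\{\sum_i b_i\big(y_i-\alpha-\langle\theta,z_i\rangle\big)^2+\|\theta\|^2\Big\}. \tag{1}$$

*The weights are the unique positive ones for which the right side equals $v_i$ at $y=e_i$ for every $i$.*

The feature dimension is unrestricted. Summing over coordinates gives (1) for labels in any Hilbert space.

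Dropping the size constraint leads to a theorem with an optimal constant.

**Theorem 2 (Sharp realization theorem).** *Let $\pi\in(0,1)^N$, and let $C$ be positive definite with $C_{ii}=\pi_i(1-\pi_i)$. Suppose that replacing every diagonal entry of $C^{-1}$ by $1$ gives a positive semidefinite matrix. Then some random $S\in\{0,1\}^N$ has mean $\pi$ and covariance $C$. The statement is false if $1$ is replaced by a larger number.*

Equivalently, (1) holds without the intercept $\alpha$, for a subset of random size, whenever $\|z_i\|\le1$.

Section 4 applies Theorem 1 to a distribution with masses $p_i<1/(2n)$. Under an explicit condition that is nearly necessary, the minimax squared error of $n$ selected atoms, relative to the variance, is exactly

$$\frac{\sigma+1}{(2n-1)\sigma+1},\qquad \sigma=\sum_i\frac{p_i}{1-2np_i}.$$

At $n=2$ this expression is the diffuse-profile formula of Dewasurendra (2026).

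Section 5 treats $r$ features of equal leverage. The part of the sampling error that they explain can be reduced to a fraction of order $r/n$ of its value under independent sampling. The only cost on the remaining part is the one forced by a trace identity.

The proofs do not write down the law of $S$. We extend the target covariance to a family indexed by all marginal vectors. We then show that the formal expectation of any quadratic under this family attains its minimum on the boundary.

## 2 Ridge Loss and Calibration

Let $J_{ij}=\langle z_i,z_j\rangle$. We treat two settings together.

- In the *free* setting there is no intercept, $H=\mathbb R^N$, and $J_{ii}\le1$.
- In the *fixed* setting there is an intercept, $H=\mathbf 1^\perp$, $J_{ii}\le\delta\le 1/16$, and $V(\pi)\ge4$.

For $b\ge0$, let $C_b$ be the matrix of the quadratic form on the right side of (1). Put

$$B=\operatorname{diag}(b),\qquad \beta=\sum_i b_i,\qquad \widetilde J=B^{1/2}JB^{1/2}.$$

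Let $\Pi=I$ in the free setting and $\Pi=I-\sqrt b\sqrt b^{\,\top}/\beta$ in the fixed setting. Minimizing over $\alpha$ and then $\theta$ gives

$$C_b=B^{1/2}(I-K)B^{1/2},\qquad K=I-\Pi+R(I+R)^{-1},\qquad R=\Pi\widetilde J\Pi. \tag{2}$$

Here $0\preceq K\preceq I$. Write $k_i=K_{ii}$ and

$$M=(I-K)\circ(I-K)=I-2\operatorname{diag}(k)+K\circ K,$$

where $\circ$ is the entrywise product. Coordinates with $b_i=0$ drop out of these formulas.

If $b>0$, put $\Theta=B^{-1}+J$. For any matrix $U$ whose columns form a basis of $H$,

$$C_b=U(U^\top\Theta U)^{-1}U^\top. \tag{3}$$

Along a smooth curve of such matrices we therefore have

$$\dot C=-C\dot\Theta C,\qquad \ddot C=2C\dot\Theta C\dot\Theta C-C\ddot\Theta C. \tag{4}$$

**Lemma 3 (Calibration).** *In either setting, let $\pi\in[0,1]^N$. There is exactly one $b\ge0$ with the same support as $v$ such that $(C_b)_{ii}=v_i$ for all $i$. It satisfies*

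$$v_i\le b_i\le\tfrac43v_i\le\tfrac13,\qquad k_i\le v_i,\qquad k_i+(K^2)_{ii}\le b_i. \tag{5}$$

*In the fixed setting, also $k_i\le b_i/2$. The solution depends continuously on $(\pi,J)$, and smoothly while the support of $v$ is unchanged.*

*Proof.* Consider the box $v\le b\le\frac43v$. Throughout this box,

$$k_i\le\frac{b_i}{1+b_i},\qquad k_i+(K^2)_{ii}\le b_i. \tag{6}$$

In the free setting these follow from $R_{ii}\le b_i$, the concavity of $s/(1+s)$, and $K+K^2\preceq R$. In the fixed setting, put $\bar z=\sum_jb_jz_j/\beta$. Then

$$k_i\le \frac{b_i}{\beta}+R_{ii}=b_i\Big(\frac1\beta+\|z_i-\bar z\|^2\Big)\le\frac{b_i}2 .$$

Together with $K^2\preceq K$, this gives (6).

By (6), the continuous map $b\mapsto\big(v_i/(1-k_i)\big)_i$ sends the box into itself. Brouwer's theorem gives a fixed point, at which $(C_b)_{ii}=b_i(1-k_i)=v_i$. Moreover $v_i\ge b_i/(1+b_i)\ge k_i$, so (5) holds.

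For uniqueness, delete the coordinates with $v_i=0$ and put $\lambda_i=1/b_i$. The convex function

$$\lambda\mapsto\sum_iv_i\lambda_i-\log\det\big(U^\top(\operatorname{diag}(\lambda)+J)U\big)$$

has gradient $(v_i-(C_b)_{ii})_i$ and Hessian $C_b\circ C_b=BMB$. At our solution $k_i\le1/4$, so $M\succeq I/2$. A convex function with a nondegenerate critical point has no other critical point.

The implicit function theorem gives smoothness. Continuity, including where some $v_i$ vanish, follows from uniqueness, the box bounds, and the continuity of (2). □

Write $C(\pi)$ for the calibrated matrix.

### 2.1 A dual formulation

For a quadratic $f(s)=a+\ell^\top s+s^\top Gs$ with $G$ symmetric, define

$$\Phi_f(\pi)=f(\pi)+\operatorname{tr}\big(GC(\pi)\big).$$

This would be $\mathbb Ef(S)$ if $S$ had mean $\pi$ and covariance $C(\pi)$. Let $\Omega$ be the set of admissible subsets. Separating a point from the convex hull of $\{(S,SS^\top):S\in\Omega\}$ shows that such a law on $\Omega$ exists if and only if

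$$\Phi_f(\pi)\ge\min_{S\in\Omega}f(S)\quad\text{for every quadratic }f. \tag{7}$$

Two observations will be used repeatedly.

First, restricting $\Phi_f$ to a face of the cube gives a function of the same form in the remaining coordinates.

Second, adding a multiple of $s_i^2-s_i$ to $f$ changes neither $\Phi_f$ nor the values of $f$ on $\Omega$. We may thus choose the diagonal of $G$ freely. At any given $\pi\in(0,1)^N$ the matrix $C\circ C$ is invertible, so we can arrange that

$$W=B^{-1/2}CGCB^{-1/2}\quad\text{has zero diagonal.} \tag{8}$$

## 3 The Minimum Principle

Write $W=W_+-W_-$ for the decomposition into positive and negative parts. Since $\operatorname{tr}W=0$, the trace norm of $W$ is $2\operatorname{tr}W_-$.

We will move $\pi$ in directions derived from the negative eigenspaces of $W$. Such a move also changes the calibrated weights. The next lemma shows that this change cannot cancel the negative curvature.

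**Lemma 4 (Negative curvature).** *In either setting, let $\pi\in(0,1)^N$ with calibrated weights $b$. For $u\in\mathbb R^N$, define $\eta=Lu$ by*

$$b_i(M\eta)_i=-(1-2\pi_i)\sqrt{b_i}\,u_i. \tag{9}$$

*Then*

$$\sum_i\frac{b_i+2k_i}{3}\,\eta_i^2\le\|u\|^2. \tag{10}$$

*Let $W$ be symmetric with zero diagonal. Let $g$ be a standard Gaussian vector in the range of $W_-$, and put $u=(I-K)g$ and $D=\operatorname{diag}(Lu)$. Then*

$$\mathbb E\Big[g^\top Wg+\operatorname{tr}\big(WD(I-K)D\big)\Big]\le-(1-q)\operatorname{tr}W_-, \tag{11}$$

*where $q=\max_i3k_i/(b_i+2k_i)<1$. In the fixed setting, $q\le3/4$.*

*Proof.* Multiply (9) by $2\eta_i$ and sum. Since $(1-2\pi_i)^2=1-4v_i$,

$$2\sum_ib_i\eta_i(M\eta)_i\le\|u\|^2+\sum_ib_i(1-4v_i)\eta_i^2 .$$

The left side equals

$$2\sum_ib_i(1-2k_i)\eta_i^2+\sum_{i,j}(b_i+b_j)K_{ij}^2\eta_i\eta_j .$$

As $b_i+b_j\le2/3$, the double sum is at least $-\frac23\sum_i(K^2)_{ii}\eta_i^2$. Using (5), we obtain

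$$\|u\|^2\ge\sum_i\Big[b_i\big(1+4(v_i-k_i)\big)-\tfrac23(K^2)_{ii}\Big]\eta_i^2\ge\sum_i\Big[b_i-\tfrac23(b_i-k_i)\Big]\eta_i^2 .$$

This is (10).

For the random $u$ we have $\mathbb Euu^\top\preceq I$. Hence (10) gives

$$\mathbb E\eta\eta^\top\preceq LL^\top\preceq\operatorname{diag}\Big(\frac3{b_i+2k_i}\Big).$$

By the Schur product theorem, $0\preceq K\circ\mathbb E\eta\eta^\top\preceq qI$. The zero diagonal of $W$ gives $\operatorname{tr}(WD^2)=0$. Therefore

$$\mathbb E\operatorname{tr}\big(WD(I-K)D\big)=-\operatorname{tr}\big(W(K\circ\mathbb E\eta\eta^\top)\big)\le q\operatorname{tr}W_- .$$

Adding $\mathbb Eg^\top Wg=-\operatorname{tr}W_-$ proves (11). Finally, $k_i<b_i$ by (6), and $k_i\le b_i/2$ in the fixed setting. □

### 3.1 Free size

We prove the existence claim in Theorem 2. Let $J$ be $C^{-1}$ with its diagonal replaced by ones. Since $(C^{-1})_{ii}\ge1/v_i\ge4$, we have $C^{-1}=B^{-1}+J$ for a positive diagonal $B$. By (3) and Lemma 3, $C$ is the calibrated matrix at the given marginals.

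Keep $J$ fixed, let $\pi$ range over $[0,1]^N$, and fix a quadratic $f$. Among the minimizers of the continuous function $\Phi_f$, choose one with the fewest fractional coordinates. If it is a vertex, then $\Phi_f=f$ there, and (7) follows at every point of the cube.

Suppose it is not a vertex. Restrict to its fractional coordinates and arrange (8). If $W=0$, then $G=0$, so $\Phi_f$ is affine on this face. Having an interior minimum, it is constant there. This contradicts the choice of minimizer.

If $W\ne0$, take $g$ and $u$ from Lemma 4 and differentiate along $\pi+sx$, where

$$x=B^{1/2}u=CB^{-1/2}g .$$

Then $x^\top Gx=g^\top Wg$. Put $E=B^{1/2}\dot\Theta B^{1/2}$. By (4),

$$\tfrac12\ddot\Phi_f=g^\top Wg+\operatorname{tr}\big(WE(I-K)E\big)-\tfrac12\operatorname{tr}\big(WB^{1/2}\ddot\Theta B^{1/2}\big). \tag{12}$$

Differentiating $C_{ii}=\pi_i(1-\pi_i)$ gives

$$b_i\big[(I-K)E(I-K)\big]_{ii}=-(1-2\pi_i)x_i. \tag{13}$$

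Since $J$ is fixed, $\dot\Theta$ and $\ddot\Theta$ are diagonal. The last term of (12) therefore vanishes, and (13) says that $E=\operatorname{diag}(Lu)$. Lemma 4 now gives $\mathbb E\ddot\Phi_f<0$, which is impossible at an interior minimum. □

### 3.2 Fixed size without features

For fixed size, we stop the descent at $V(\pi)=4$. The required boundary case is the product covariance that Hájek (1981) used as an approximation.

**Lemma 5 (Product covariance).** *In the fixed setting, let $J=0$ and let $\sum_i\pi_i=n$ be an integer. Then $C(\pi)=B-bb^\top/\beta$ is the covariance of a random $n$-subset with mean $\pi$.*

*Proof.* Delete the integral coordinates and adjust $n$ and $N$. Since $V(\pi)\ge4$, we have $4\le n\le N-4$. Let $\mathcal P$ be the convex hull of the off-diagonal parts of $SS^\top$, over all $n$-subsets $S$.

Let $F$ be symmetric with zero diagonal, and put $f(S)=S^\top FS$. For $j\notin S$, expansion gives

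$$\sum_{i\in S}f(S-e_i+e_j)=(n-2)f(S)+2(n-1)(FS)_j. \tag{14}$$

If $f$ vanishes on all $n$-subsets, then any $n$ off-diagonal entries in a row of $F$ sum to zero, so $F=0$. Hence the affine hull of $\mathcal P$ is the entire hyperplane $\sum_{i\ne j}X_{ij}=n(n-1)$ in the space of symmetric zero-diagonal matrices.

Set

$$X_{ij}(\pi)=\pi_i\pi_j-b_ib_j/\beta,\qquad i\ne j .$$

Its row sums are $(n-1)\pi_i$. Thus it lies in this hyperplane, and any law on $n$-subsets that realizes it has mean $\pi$. It remains to show that $X(\pi)\in\mathcal P$.

Move along the segment from the uniform vector $(n/N)\mathbf 1$ to $\pi$. By concavity, $V\ge4$ on this segment. At the start, symmetry shows that $X$ is the barycenter of $\mathcal P$. Suppose $X$ reaches the relative boundary of $\mathcal P$, and rename the corresponding marginal vector $\pi$.

Then $X$ lies in the relative interior of a proper face. This face is the zero set of some $f(S)=S^\top FS$ that is nonnegative on all $n$-subsets. Moreover, $X$ is realized by a law whose support consists of all the zeros of $f$. By (14), $(1-S_j)(FS)_j\ge0$ on this support, and

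$$\mathbb E\big[(1-S_j)(FS)_j\big]=(1-\pi_j)(F\pi)_j+\frac{b_j}\beta(Fb)_j .$$

Put $\omega_j=\pi_j/b_j-1$. It is positive because $b_j=v_j/(1-k_j)$ and $k_j\le v_j<\pi_j$. The calibration equation $v_j/b_j=1-b_j/\beta$ gives $\omega_j(1-\pi_j)=\pi_j-b_j/\beta$. Consequently,

$$\begin{aligned}\sum_j\omega_j\,\mathbb E\big[(1-S_j)(FS)_j\big]&=\Big(\pi-\frac b\beta\Big)^{\!\top}F\pi+\frac{(\pi-b)^\top Fb}{\beta}\\&=\pi^\top F\pi-\frac{b^\top Fb}\beta=\mathbb Ef(S)=0 .\end{aligned}$$

So $(FS)_j=0$ whenever $f(S)=0$ and $j\notin S$. By (14), exchanging one element of a zero of $f$ gives another zero. All $n$-subsets are connected by exchanges, so the face is not proper. This contradiction shows that $X$ never leaves $\mathcal P$. □

### 3.3 Fixed size with features

We prove Theorem 1 by switching off the features near $V=4$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals one on $[5,\infty)$. On the compact convex set

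$$\mathcal D=\Big\{\pi\in[0,1]^N:\ \sum_i\pi_i=n,\ V(\pi)\ge4\Big\},$$

let $C(\pi)$ be calibrated for the Gram matrix $\chi(V(\pi))J$. Define $\Phi_f$ using this family. At the marginals in Theorem 1, it gives the desired covariance.

If some minimizer of $\Phi_f$ on $\mathcal D$ has $V=4$, Lemma 5 proves (7) throughout $\mathcal D$. Suppose none does. Take a minimizer with the fewest fractional coordinates, restrict to those coordinates, and arrange (8).

If $W=0$, then $G$ vanishes as a bilinear form on $H$. Thus $\Phi_f$ is affine, and hence constant, on the part of $\mathcal D$ in this face. Moving along a line until $V=4$ or another coordinate becomes integral gives a contradiction.

Assume $W\ne0$. Use the random direction $x=CB^{-1/2}g\in H$ from Section 3.1. Equations (12) and (13) still hold, now with $\Theta=B^{-1}+\chi J$. If $V\ge5$, the derivatives of $\chi$ vanish and Lemma 4 gives the same contradiction.

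It remains to treat $4<V<5$. Below, $O(\cdot)$ hides only absolute constants. We keep the notation $\widetilde J=B^{1/2}JB^{1/2}$ for the unscaled $J$. Since $\beta\le20/3$ and $\mathbb Exx^\top\preceq B$, the derivatives of $\chi(V(\pi+sx))$ at zero satisfy

$$\mathbb E\dot\chi^2+\mathbb E|\ddot\chi|=O(1). \tag{15}$$

Also $\|\widetilde J\|=O(\delta)$, and row $i$ of $\widetilde J$ has Euclidean norm $O(\delta\sqrt{b_i})$.

Define $\rho$ and $A$ by

$$(M\rho)_i=\big[(I-K)\widetilde J(I-K)\big]_{ii},\qquad A=\widetilde J-\operatorname{diag}(\rho).$$

The right side of the first equation lies between zero and $2\widetilde J_{ii}+2k_i\|\widetilde J\|=O(\delta b_i)$. Since $\sum_jK_{ij}^2\le k_i\le1/4$,

$$(1-2k_i)|\rho_i|\le O(\delta b_i)+k_i\|\rho\|_\infty .$$

This gives first $\|\rho\|_\infty=O(\delta)$ and then $|\rho_i|=O(\delta b_i)$. Hence $\|A\|=O(\delta)$. Row $i$ of $K$ has norm at most $\sqrt{b_i}$, so

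$$\text{row $i$ of $(I-K)A$ has norm }O(\delta\sqrt{b_i}). \tag{16}$$

The matrix $E-\dot\chi A$ is diagonal, and $(I-K)A(I-K)$ has zero diagonal. Thus (13) gives

$$E=D+\dot\chi A,\qquad D=\operatorname{diag}(Lu).$$

Put $\xi=L\,\mathbb E[\dot\chi u]$. Since $\mathbb Euu^\top\preceq I$, (10) and (15) imply

$$\sum_ib_i\xi_i^2\le3\,\|\mathbb E[\dot\chi u]\|^2\le3\,\mathbb E\dot\chi^2=O(1).$$

The expectation of (12) equals the left side of (11) plus $\operatorname{tr}(W\Xi)$, where

$$\Xi=\operatorname{diag}(\xi)(I-K)A+A(I-K)\operatorname{diag}(\xi)+\mathbb E[\dot\chi^2]\,A(I-K)A-\tfrac12\mathbb E[\ddot\chi]\,\widetilde J .$$

By (16), the first two terms have Hilbert–Schmidt norm $O(\delta)$. The last two have operator norm $O(\delta)$. Since $q\le3/4$, we conclude that

$$\tfrac12\mathbb E\ddot\Phi_f\le\big(-\tfrac14+O(\delta)\big)\operatorname{tr}W_- .$$

This is negative when $\delta$ is a sufficiently small absolute constant, a contradiction. Hence (7) holds, and Lemma 3 gives the uniqueness of the weights. □

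## 4 Sharpness and Extremizers

**Two rare examples.** Let $N=2$ and $\pi_1=\pi_2=p$. Let $C$ have diagonal $p(1-p)$ and off-diagonal entry $-(1+\varepsilon)p^2$. For small $p$ it is positive definite, and $(C^{-1})_{12}\to1+\varepsilon$ as $p\to0$. A realization would have $\mathbb ES_1S_2=-\varepsilon p^2<0$. This proves the last assertion of Theorem 2.

**Least favorable simplices.** Fix positive masses $p_1,\dots,p_N$ that sum to one. Define

$$R_n(p)=\sup\ \min_{i_1,\dots,i_n}\Big\|\frac{x_{i_1}+\dots+x_{i_n}}n\Big\|^2,$$

where the supremum is over Hilbert-space configurations with $\sum_ip_ix_i=0$ and $\sum_ip_i\|x_i\|^2=1$. Repetitions are allowed. Suppose $t_i=np_i<1/2$ for all $i$, and put

$$\sigma=\sum_i\frac{p_i}{1-2t_i},\qquad c=\frac{n(\sigma+1)}{(2n-1)\sigma+1},$$

$$h_i=\frac{c-1+(1-c/n)t_i}{c(1-2t_i)},\qquad Q=c\sum_it_ih_i^2 .$$

**Theorem 6 (Exact profile value).** *With this notation, $R_n(p)\ge c/n$, and equality requires $Q\le1$. Conversely, equality holds if $n\ge14$ and*

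$$Q+\delta^{-1}\max_ih_i^2\le1. \tag{17}$$

*In that case, one random set of $n$ distinct atoms has expected squared error $c/n$ for every configuration.*

*Proof.* Put

$$\Sigma=\operatorname{diag}(t)-\frac{tt^\top}n,\qquad w_i=\frac1{1-2t_i},\qquad \Delta_i=ct_ih_i,\qquad \pi=t+\Delta .$$

We have $\sum_iw_it_i=n\sigma$ and $\sum_iw_it_i^2=n(\sigma-1)/2$. These identities and the definition of $h$ give

$$\sum_i\Delta_i=0,\qquad \pi_i(1-2t_i)+t_i^2=c\,\Sigma_{ii},\qquad c\sum_iw_i\Sigma_{ii}=\frac{n(\sigma+1)}2. \tag{18}$$

Every count vector $\nu$ of total $n$ satisfies

$$\sum_iw_i(\nu_i-t_i)^2=\frac{n(\sigma+1)}2+\sum_iw_i\nu_i(\nu_i-1)\ge c\sum_iw_i\Sigma_{ii}. \tag{19}$$

Centering and scaling the simplex with vertices $\sqrt{w_i}\,e_i$ therefore proves $R_n(p)\ge c/n$.

Suppose equality holds. Apply the minimax theorem to Gram matrices and laws of count vectors, as in Proposition 4 of Dewasurendra (2026). It gives a law with

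$$\mathbb E(\nu-t)(\nu-t)^\top\preceq c\Sigma .$$

Take the trace against $\operatorname{diag}(w)\succ0$. By (19), the matrix inequality is an equality and $\nu$ is binary. Its diagonal and (18) give $\mathbb E\nu=\pi$. Hence $\operatorname{Cov}(\nu)=c\Sigma-\Delta\Delta^\top$. Evaluating this form at $h$ gives $Q-Q^2\ge0$, so $Q\le1$.

Now assume (17). Then $Q<1$ and $|h_i|\le1/4$. Since $c\le1$, we have $0<\pi_i<5/8$, and so $V(\pi)\ge3n/8\ge5$. Choose

$$b_i=ct_i,\qquad z_i=\frac{h_i}{\sqrt{1-Q}} .$$

Then $z_i^2\le\delta$ and $\sum_ib_iz_i=0$. Formula (2) gives $C_b=c\Sigma-\Delta\Delta^\top$, whose diagonal is $\pi_i(1-\pi_i)$ by (18). Theorem 1 supplies a random $n$-subset with

$$\mathbb E(S-t)(S-t)^\top=c\Sigma .$$

Its expected squared error is $c/n$ for every centered configuration of unit variance. □

Let $\tau=\max_it_i\le1/4$. Then $0\le1-c\le(\sigma-1)/(2\sigma)\le\tau$, so $|h_i|\le3\tau$. The necessary and sufficient conditions on $Q$ thus differ by only $O(\tau^2)$.

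Since $Q\le9n\tau^2$, the formula holds for $n\ge14$ whenever $\max_ip_i\le c_0n^{-3/2}$, for an absolute $c_0>0$. It does not hold for all diffuse profiles. If half of the $t_i$ equal a fixed $\tau$ and the others equal $\tau/2$, then $Q$ grows linearly with $n$.

## 5 Consequences

Consider a selector that knows the features but not the labels. Let $P$ be the orthogonal projection onto the span of the centered feature columns, with rank $1\le r\le N-2$. Put $P'=I-\mathbf 1\mathbf 1^\top/N-P$. For Hilbert-valued labels $y$, the explained and residual variances are

$$V_1=\frac{\|Py\|^2}N,\qquad V_2=\frac{\|P'y\|^2}N .$$

Call $(a,\gamma)$ *achievable* if some random choice of $n$ examples estimates the full mean with expected squared error at most $(aV_1+\gamma V_2)/n$, for all labels. The estimate is the unweighted average of the chosen labels. Bias and repetitions are permitted.

**Theorem 7 (Exact balance frontier).** *Suppose $n(1-n/N)\ge5$ and $P_{ii}=r/N$ for all $i$. If $r/(\delta n)\le a\le\gamma$, then $(a,\gamma)$ is achievable if and only if*

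$$ar+\gamma(N-1-r)\ge N-n. \tag{20}$$

*It is then achieved by an unbiased rule without repetitions.*

*Proof.* Take $y_i=e_i$. Every average of $n$ labels has squared error at least $1/n-1/N$, while $V_1=r/N$ and $V_2=(N-1-r)/N$. This proves necessity.

If $a\ge(N-n)/(N-1)$, simple random sampling suffices. Otherwise, decrease $\gamma$ until (20) is an equality. We still have $\gamma>a$. With $t=n/N$, the matrix $C=t(aP+\gamma P')$ has diagonal $t(1-t)$. By (3), it equals $C_b$ for

$$b_i=t\gamma,\qquad J=\Big(\frac1{ta}-\frac1{t\gamma}\Big)P .$$

Since $J_{ii}\le r/(na)\le\delta$, Theorem 1 applies. □

The restriction on $a$ has the right order. Let the features indicate $r+1$ groups of equal size, and let $n/(r+1)\in\mathbb Z+\frac12$. Give each group a different standard basis vector as its label. Then $V_2=0$, $V_1\le1$, and every selection has squared error at least $(r+1)/(4n^2)$. Thus $a\ge r/(4n)$ is necessary.

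Unequal leverages give a nearby bound. Let $\lambda=\max_iP_{ii}$, and assume $\lambda+1/N<3/4$. Apply Theorem 1 with $\pi_i=n/N$ and $J=(\delta/\lambda)P$. By (2), $K$ is dominated by the projection onto $B^{1/2}(\mathbb R\mathbf 1+\operatorname{range}P)$. The weights differ by a factor of at most $4/3$, so $k_i\le\frac43(\lambda+1/N)$. Using $b_i=v_i/(1-k_i)$ and the monotonicity of (1) in $b$, we can achieve

$$a=\frac{\lambda N}{\delta n},\qquad \gamma=\frac{1-n/N}{1-\frac43(\lambda+1/N)} .$$

Because Theorem 2 does not depend on $N$, it also applies to infinite populations.

**Corollary 8 (Prescribed spectra).** *Let $p\in(0,1)$, and let $\phi$ be an even function on the torus $\mathbb T^d$ with $0<\phi\le b<\infty$ almost everywhere. Suppose that, for normalized Haar measure,*

$$\int\phi=p(1-p),\qquad \int\frac1\phi\le1+\frac1b .$$

*Then some stationary $\{0,1\}$-valued process on $\mathbb Z^d$ has mean $p$ and spectral density $\phi$.*

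*Proof.* On a finite box, define $C$ by $y^\top Cy=\int|\hat y|^2\phi$. Then $0\prec C\preceq bI$. By Cauchy–Schwarz,

$$(C^{-1})_{ii}=\sup_{y\ne0}\frac{y_i^2}{y^\top Cy}\le\int\frac1\phi .$$

Thus $C^{-1}-I/b$ is positive semidefinite with diagonal at most one, and Theorem 2 realizes $C$. Take a weak limit over increasing boxes. Average the limit over translations and take another weak limit. These operations preserve the prescribed first two moments. □

For example, $\phi=(1/b+j)^{-1}$ is allowed for any even $j\ge0$ with $\int j\le1$, once $b$ is chosen to match the variance. Such a spectrum can vanish at the origin like $|\omega|^s$, for any $0<s<d$.

## 6 Relation to Sampling and Discrepancy Theory

Hájek (1981) approximated the covariance of rejective sampling by the product form in Lemma 5. Cesari and Colomboni (2026) prove sharp covariance bounds for that design. Deville and Tillé (2005) proposed a weighted regression residual as an approximation to the variance of balanced sampling. One of their choices of weights solves the equation of Lemma 3 without the ridge penalty. Theorem 1 shows that, with the penalty, their formula is the exact variance of a design. Designs with prescribed joint inclusion probabilities are studied by Bondesson (2012), and variance-optimal pruning without labels by Schuller and Ganacim (2026).

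The closest general guarantee comes from the Gram–Schmidt walk of Bansal et al. (2019). Harshaw et al. (2024) showed that its variance is bounded by a ridge loss. In our notation, for $\pi_i=1/2$ and $J_{ii}\le4(1-\varphi)$, they prove

$$\operatorname{Cov}(S)\preceq(4\varphi I+J)^{-1}.$$

For $J_{ii}\le1$, our calibrated covariance satisfies this bound, since $1/b_i\ge1/v_i-J_{ii}$. It can be substantially smaller. In the setting of Theorem 7 with $N=2n$, their bound gives $\gamma=1/(2\varphi)$, so reaching $a=O(r/n)$ costs a constant factor in $\gamma$. Theorem 7 reaches it with $\gamma=\frac12(1+O(r/N))$, and this $\gamma$ is optimal.

Their method has advantages that ours lacks. It is efficient, has subgaussian tails, and allows larger features at $\pi_i=1/2$. Ercan (2026) obtains convex-order comparisons for rounding with prescribed means. These results bound the law from above, whereas Theorems 1 and 2 prescribe every covariance entry.

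Classical exact constructions include thresholded Gaussian vectors (Emrich and Piedmonte, 1991) and low-density expansions (Kuna et al., 2007). For weakly correlated signs, thresholding leaves a variance of about $1-2/\pi$ or more in every unit direction. The expansions require small absolute row sums. Theorem 2 permits correlation matrices with eigenvalues arbitrarily close to zero, which is what strong feature balance requires.

The free family $C(\pi)$ appears as an approximation to binary models in expectation-consistent inference (Opper and Winther, 2005). Moving a fractional point to smaller faces is the idea behind pipage rounding (Ageev and Sviridenko, 2004). Following extreme Hessian directions is in the spirit of Subag (2021). The new step is Lemma 4, which shows that the calibrated family obeys an exact minimum principle.

## 7 Discussion

Theorems 1 and 2 reduce a class of exact selection problems to linear algebra. One finds the best second-moment matrix permitted by the marginals and by positive semidefiniteness, and then checks its inverse. If the check succeeds, integrality costs nothing. Theorems 6 and 7 both follow this pattern.

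We have not optimized $\delta$, and the proofs do not supply a polynomial-time sampler. We also do not determine the worst-case ratio of Hanneke et al. (2025b) for every dimension and budget. That problem includes profiles with heavy atoms and profiles with $Q>1$, which Theorem 6 does not evaluate.

## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2019). The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15(21):1–27.

Bondesson, L. (2012). On sampling with prescribed second-order inclusion probabilities. *Scandinavian Journal of Statistics*, 39:813–829.

Cesari, T. and Colomboni, R. (2026). Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. *arXiv:2607.13990*.

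Deville, J.-C. and Tillé, Y. (2005). Variance approximation under balanced sampling. *Journal of Statistical Planning and Inference*, 128:569–591.

Dewasurendra, P. (2026). Sharp pair selection for mean regression. Manuscript.

Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. *The American Statistician*, 45:302–304.

Ercan, E. (2026). Vector balancing in convex order. *arXiv:2609.38228*.

Hájek, J. (1981). *Sampling from a Finite Population*. Marcel Dekker.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025a). Data selection for ERMs. In *Proceedings of the 38th Conference on Learning Theory*, PMLR 291, pages 2634–2665.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025b). Open problem: Data selection for regression tasks. In *Proceedings of the 38th Conference on Learning Theory*, PMLR 291, pages 6225–6229.

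Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119:2934–2946.

Kuna, T., Lebowitz, J. L., and Speer, E. R. (2007). Realizability of point processes. *Journal of Statistical Physics*, 129:417–439.

Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. *Journal of Machine Learning Research*, 6:2177–2204.

Pitowsky, I. (1991). Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50:395–414.

Schuller, R. and Ganacim, F. (2026). Dataset pruning from first principles: A label-free linear programming approach. *arXiv:2610.10347*.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74:1021–1044.
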